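\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,cite}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Fam}{\mathscr{F}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wick}[1]{{:}#1{:}}

\begin{document}
\title{Reachability from a Uniformly Sampled Box:\\ Quasianalyticity Decides the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

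\begin{abstract}
Known guarantees for estimating a nonlinear reachable set in Hausdorff distance from independent trajectory endpoints require exponentially many samples in the state dimension $n$. We determine when this cost can be avoided if the initial states are drawn uniformly from a box. The box has fixed radius and bounded aspect ratio, and the horizon is fixed. The $k$th derivative of the unknown vector field has operator norm at most $L\nu^{1-k}M_k$, independently of $n$, where $M_k/k!$ is log-convex. If $(M_k)$ is quasianalytic, as it is for analytic fields, then at every fixed accuracy polynomially many endpoints suffice for all large $n$. To the same accuracy, they determine the flow map on the whole box up to a symmetry of the box, although no initial state is observed. If $(M_k)$ is not quasianalytic, exponentially many endpoints are necessary at every sufficiently fine accuracy. For analytic fields, the degree of the polynomial is at least logarithmic and at most polylogarithmic in the inverse accuracy. The estimator matches moments up to a degree that does not depend on $n$. The bounds concern samples, not computation.
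\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{afety} verification asks where the trajectories of a system can go from a given set of initial states. Hamilton--Jacobi methods \cite{bansal} and set propagation \cite{girard} answer this question from a model. When only a simulator is available, or when the state has many components, a common alternative is to draw initial states at random and estimate the reachable set from the endpoints of their trajectories.

Most guarantees for such estimates bound the probability of the missed states \cite{devonport,huang} or the distance to the convex hull of the reachable set \cite{lew}. Liu, Tabbara, Sibai and Mallada \cite{liuconf,liu} bound the Hausdorff distance to the reachable set itself. For an initial set of radius $R$ and a one-sided Lipschitz constant $\mu$, their upper and minimax lower bounds for accuracy $r$ at time $T$ both scale as $(e^{\mu T}R/r)^n$. Over their problem family, the endpoint observation model therefore suffers from the curse of dimensionality.

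Two aspects of that theory leave a basic case undecided. First, its hard instances have linear dynamics and differ in a hidden tip of the initial set. In many applications, including the robot-arm experiment of \cite{liu}, the initial set is a uniformly sampled box and the unknown object is the flow. Second, its upper bound uses only the Lipschitz continuity of the flow, whereas many models are analytic. It is not evident that either fact helps. With subexponentially many samples, a given vertex of a cube of radius $R$ is likely to lie at distance at least $R/2$ from their convex hull. An estimator must extrapolate over this distance without knowing which initial state produced any endpoint.

Earlier work treats these two difficulties separately. When inputs are observed, growth conditions on derivatives govern the tractability of high-dimensional approximation and integration \cite{vybiral,hinrichs,adcock}. When they are not, recovering a \emph{linear} image of a cube is a problem of independent component analysis, solvable from polynomially many samples \cite{comon,frieze,arora,jia}. Nonlinear mixtures are not identifiable in general \cite{hyvarinen}. The closest positive results we know give approximate recovery on average, for wide random networks \cite{isomura} or for nearly isometric maps \cite{buchholz}, and do not control rarely reached states. Algebraic domains can be recovered from finitely many exact moments \cite{lasserre}, but reachable sets need not be algebraic.

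\paragraph{Contributions}
We consider uniformly sampled boxes of fixed radius and bounded aspect ratio, a fixed horizon, and vector fields whose derivatives obey dimension-free bounds with growth sequence $(M_k)$.
\begin{itemize}
\item \textbf{Rigidity.} If $(M_k)$ is quasianalytic and $n$ is large, the endpoint moments up to a degree independent of $n$, known to inverse polynomial precision, determine the flow map to any fixed accuracy. This holds uniformly on the box, up to one of its symmetries (Theorem~\ref{thm:moments}). The flow need not be close to linear.
\item \textbf{Sample complexity.} Under the same conditions, polynomially many endpoints recover the flow map and the reachable set (Theorem~\ref{thm:upper}). For analytic fields the exponent is polylogarithmic in $R/r$.
\item \textbf{Unavoidability.} If $(M_k)$ is not quasianalytic, at least $e^{n/8}/3$ endpoints are needed at small fixed accuracy, even for a known cube. For analytic fields the exponent must grow at least like $\log(R/r)$ (Theorem~\ref{thm:lower}).
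\end{itemize}

\paragraph{Notation}
Unmarked norms are Euclidean norms or the induced norms of multilinear maps. $\cB_r$ is the closed ball about the origin, $d_H$ is the Hausdorff distance, and $[j]:=\{1,\dots,j\}$. We write $D^jf[u^j]$ for the $j$th derivative applied to $j$ copies of $u$, $\partial_u$ for a directional derivative, and $f_w:=\langle w,f\rangle$. The $b$th unit vector or unit multi-index is $\one_b$. Throughout,
\[
h:=n^{-1/2},\qquad Q:=[-h,h]^n\subseteq\cB_1,\qquad X\sim\mathrm{Unif}(Q),\qquad Z:=X/h,
\]
and $\Pi$ denotes a signed permutation matrix, that is, a symmetry of $Q$.

\section{Preliminaries and Problem Statement}

Let $\varphi_t$ be the flow of $\dot x=F(x)$, and let $S_T:=\varphi_T(S_0)$. We use the observation model of \cite{liu}. Initial states are drawn independently from a law $P_0$ on $S_0$, and an estimator sees only their endpoints $Y_1,\dots,Y_N$, whose law is denoted by $P_T$. The estimator may depend on the parameters of the problem family but not on the instance. We measure the regularity of $F$ on the Denjoy--Carleman scale.

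\begin{definition}[Weight]
A \emph{weight} is a sequence $M_k=k!\,m_k$, $k\ge0$, where $(m_k)$ is positive and log-convex and $m_0=m_1=1$. It is \emph{quasianalytic} if $\sum_kM_k/M_{k+1}=\infty$.
\end{definition}

The analytic weight $M_k=k!$ is quasianalytic, and so is the weight with $m_k=\prod_{i=1}^k\log(e+i-1)$. The Gevrey weights $(k!)^s$, $s>1$, are not.

\begin{definition}[Problem family]
\label{def:family}
Fix a weight $M$ and constants $R,L,\nu,T>0$ and $\lambda\in(0,1]$. Let $\Fam_n$ be the class of triples $(S_0,F,P_0)$ in dimension $n$ such that:
\begin{enumerate}
\item $S_0=\chi(Q)\subseteq\cB_R$, where $\chi$ is affine and its linear part has singular values in $[\lambda R,R]$;
\item $F$ is smooth on $\X:=\cB_{2e^{2LT}R}$, $\|F(0)\|\le LR$, and $\|D^kF\|\le L\nu^{1-k}M_k$ on $\X$ for all $k\ge1$;
\item $P_0$ is uniform on $S_0$.
\end{enumerate}
The \emph{endpoint chart} of an instance is $\phi:=\varphi_T\circ\chi$. Thus $S_T=\phi(Q)$, and $P_T$ is the law of $\phi(X)$.
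\end{definition}

The sample complexity $N^*(n,r,\delta)$ is the least $N$ for which some measurable estimator $\widehat S_N$ satisfies
\[
P_T^N\bigl(d_H(S_T,\widehat S_N)\le r\bigr)\ge1-\delta\qquad\text{for every instance in }\Fam_n .
\]

Three comments on Definition~\ref{def:family} are in order. First, the volume-equivalent radius of $S_0$ lies between $0.48\lambda R$ and $R$, so the scaling agrees with that of \cite{liu}. Second, the box itself may be unknown. Third, the family is nonparametric and imposes no sparsity. With $M_k=k!$ and suitable $L$ and $\nu$, it contains the fields $A_0x+A_2\tanh(A_1x)$ of any width whose matrices have bounded spectral norms, because the norm of a coordinatewise product of vectors is at most the product of their norms.

Constants below may depend on the parameters of Definition~\ref{def:family}, but never on $n$ or on the instance. In lemmas and proofs we rescale space so that $R=1$.

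\section{Reachable Set Approximation under Regular Dynamics}
\label{sec:main}

We first show that moments of bounded degree determine the endpoint chart. We then convert this into a sample-complexity bound and show that quasianalyticity cannot be dropped.

\subsection{Rigidity of the Box under Flow Distortion}

Let $\Y:=\cB_{2e^{LT}-1}$. The map $\psi:=\chi^{-1}\circ\varphi_{-T}$ returns the unobserved label $X$ of an endpoint $\phi(X)$.

\begin{lemma}[Flow bounds]
\label{lem:flow}
There is a constant $A\ge2e^{LT}$ such that, for every instance, $S_T\subseteq\Y$, the map $\psi$ is defined on $\Y$, and
\[
\|y-y'\|\le A\|\psi(y)-\psi(y')\|\qquad\text{for all }y,y'\in\Y .
\]
If $\phi'$ is the chart of a second instance, the $k$th derivatives of $\phi$, $\psi$ and $\psi\circ\phi'$ have norm at most $A^{k+1}M_k$ for all $k\ge0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:flow}.\end{proof}

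Call a map \emph{tame} if, for every $k\ge0$, its $k$th derivative is bounded in norm by a constant independent of $n$. Constants in $O(\cdot)$, and the meaning of ``large $n$'', may depend on these bounds and on fixed integers such as orders of derivatives. They are uniform in coordinate indices and in vectors of norm at most one.

The next lemma replaces $\psi$ by a polynomial whose labeling error has mean zero, together with its first derivatives.

\begin{lemma}[Calibrated labels]
\label{lem:labels}
Let $M$ be quasianalytic, $\ell\ge2$ and $\eta\in(0,1)$. Every instance admits a tame polynomial map $\tilde\psi:\Y\to\mR^n$ of degree at most $d_1=d_1(\ell,\eta)$ such that, for $0\le i\le\ell$,
\[
\sup_\Y\|D^i(\tilde\psi-\psi)\|\le\eta,\qquad \E D^i(\tilde\psi\circ\phi-\id)(X)=0 .
\]
If $M_k=k!$, then $d_1\le C\ell\bigl(\ell\log\ell+\log(1/\eta)\bigr)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:labels}.\end{proof}

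The error of these labels need not tend to zero with $n$, while extrapolation to a vertex amplifies perturbations by powers of $n$. The following proposition, which is the main step of the paper, shows that calibration nevertheless passes to every other tame map with nearly the same moments.

\begin{proposition}[Transfer of calibration]
\label{prop:transfer}
There is an absolute integer $C_0$ with the following property. Let $k\ge1$ and $\ell:=C_0k^4$, and let $\theta^0,\theta:Q\to\mR^n$ be tame. Suppose that $\E D^i(\theta^0-\id)(X)=0$ for $0\le i\le\ell$, and that corresponding moments of $\theta^0(X)/h$ and $\theta(X)/h$ of degree at most $\ell$ differ by at most $h^\ell$. Then, for large $n$, there is a $\Pi$ such that $f:=\theta\circ\Pi-\id$ satisfies
\begin{equation}
\bigl\|\E D^jf(X)[(v-X)^j]\bigr\|=O(h)\qquad\text{for all }v\in Q,\ 0\le j\le k .
\label{eq:transfer}
\end{equation}
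\end{proposition}
\begin{proof}See Appendices~\ref{app:gauss}--\ref{app:transfer}.\end{proof}

The idea is that, in any bounded set of coordinates, the labeling error is Gaussian noise up to corrections that can be controlled to every order. Test polynomials that remove this noise and vanish on the faces of the cube express averaged derivatives through moments. The left side of \eqref{eq:transfer} is the norm of the $j$th derivative at $t=0$ of $\E f((1-t)X+tv)$, a curve that ends at $f(v)$. Quasianalytic continuation along such curves gives the following theorem.

\begin{theorem}[Moments of bounded degree determine the flow]
\label{thm:moments}
Let $M$ be quasianalytic and $r>0$. There are integers $d$ and $n_0$, depending on $r$, with the following property. If $n\ge n_0$ and the charts $\phi,\phi'$ of two instances in $\Fam_n$ satisfy
\[
\bigl|\E(\phi(X)/R)^\alpha-\E(\phi'(X)/R)^\alpha\bigr|\le n^{-d}\qquad\text{for all multi-indices with }|\alpha|\le d,
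\]
then $\sup_{x\in Q}\|\phi'(\Pi x)-\phi(x)\|\le r$ for some $\Pi$. If $M_k=k!$, then $d\le C\log^{13}(2+R/r)$ with $C$ independent of $r$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{remark}[A high-dimensional effect]
\label{rem:gauge}
Exact identification fails for every $n\ge2$. The Hamiltonian field of $(h^2-x_1^2)(h^2-x_2^2)$ in the first two coordinates preserves the uniform law on $Q$, although it moves points by only $O(h^3)$. For a ball, even approximate identification up to a symmetry fails: if $B\ne0$ is skew-symmetric, the field $\|x\|^2Bx$ preserves the uniform law and twists the ball by an amount that does not decay with $n$.
\end{remark}

\subsection{Sample Complexity Bounds}

The estimator selects an instance whose moments of degree at most $d$ are close to the empirical ones and returns its chart.

\begin{theorem}[Polynomial upper bound]
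\label{thm:upper}
Let $M$ be quasianalytic and $r>0$, and let $d$ be as in Theorem~\ref{thm:moments}. There is an $n_1$, depending on $r$, with the following property. For $n\ge n_1$, $\delta\in(0,1)$ and
\[
N\ge n^{2d+1}\log(2/\delta),
\]
there is a measurable estimator $\widehat\phi$, based only on $Y_1,\dots,Y_N$, such that for every instance in $\Fam_n$, with probability at least $1-\delta$,
\[
\min_\Pi\sup_{x\in Q}\|\widehat\phi(\Pi x)-\phi(x)\|\le r .
\]
On this event, $\widehat S_N:=\widehat\phi(Q)$ satisfies $d_H(S_T,\widehat S_N)\le r$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

On the same event, the $r$-neighborhood of $\widehat S_N$ contains every reachable state, including the images of all $2^n$ vertices. We next show that both the regularity assumption and the growth of the exponent are necessary.

\begin{theorem}[Minimax lower bounds]
\label{thm:lower}
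For every weight $M$ there are $c_0,r_0>0$ such that the following hold for $0<r\le r_0$, even if it is known that $S_0=RQ$.
\begin{enumerate}
\item If $M$ is not quasianalytic, then $N^*(n,r,\frac13)\ge\frac13e^{n/8}$ for every $n$.
\item In all cases, $N^*(n,r,\frac13)\ge n^{c_0\log(R/r)}$ for all $n$ that are large in terms of $r$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{corollary}[Dichotomy]
For the family of Definition~\ref{def:family}, $N^*(n,r,\frac13)$ grows at most polynomially in $n$ for every $r>0$ if and only if $\sum_kM_k/M_{k+1}=\infty$. Otherwise it grows at least exponentially for every sufficiently small $r$.
\end{corollary}
\begin{proof}Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}.\end{proof}

\begin{remark}[Scope of the upper bound]
Theorem~\ref{thm:upper} is consistent with \cite{liu}, whose hard instances are not boxes. It does not extend to arbitrary unknown polytopes. Cutting $Q$ by the half-space $\{h\sum_ix_i\le\frac12\}$ moves it by at least $\frac12$ in Hausdorff distance but removes probability at most $e^{-n/8}$. For the same reason, the endpoint cloud and its convex hull need exponentially many samples for $r<R/2$, even when $F=0$. Table~\ref{tab:bounds} collects the bounds.
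\end{remark}

\begin{table}[htbp]
\centering
\caption{Bounds on $N^*(n,r,\frac13)$ for fixed small $r$ and large $n$.}
\label{tab:bounds}
\begin{tabular}{@{}lll@{}}
\toprule
Weight & Lower bound & Upper bound\\
\midrule
Analytic & $n^{c_0\log(R/r)}$ & $n^{C\log^{13}(R/r)}$\\
Quasianalytic & $n^{c_0\log(R/r)}$ & $n^{C(r)}$\\
Not quasianalytic & $\frac13e^{n/8}$ & ---\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and Open Problems}

For a uniformly sampled box, at a fixed horizon and under dimension-free derivative bounds, the Denjoy--Carleman condition separates polynomial from exponential sample complexity. On the polynomial side, the endpoints reveal not only the reachable set but also the flow that produced it, up to a symmetry of the box.

Several questions remain. We have not optimized the exponent for analytic fields, and the lower bound $\log(R/r)$ may be the correct order. We have not quantified the threshold $n_1$ or the dependence on the horizon, so the results make no prediction for the small dimensions simulated in \cite{liu}. The estimator searches a very large set of candidates, and we do not know whether polynomial time is possible. Finally, the proof uses the product structure and the constant density of the initial law, and other polytopes and sampling laws remain to be classified.

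\appendices
\section{Proofs for Section~\ref{sec:main}}

\subsection{Flow Bounds}
\label{app:flow}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
The field is $L$-Lipschitz and $\|F(x)\|\le L(1+\|x\|)$, so $1+\|\varphi_t(x)\|\le e^{L|t|}(1+\|x\|)$. Up to time $T$, forward trajectories from $\cB_1$ therefore stay in $\Y$, and backward trajectories from $\Y$ stay in the interior of $\X$. Gronwall's inequality gives $\|y-y'\|\le e^{LT}\|\psi(y)-\psi(y')\|$.

For the derivatives we use majorants. For a smooth map $g$ put $\hat g(\zeta):=\sum_{k\ge1}\sup\|D^kg\|\,\zeta^k/M_k$, and write $\ll$ for coefficientwise inequality. The sequence $s\mapsto\log m_{s+1}$ is convex and vanishes at $0$, so it is superadditive. Hence $m_im_{k_1}\cdots m_{k_i}\le m_{k_1+\dots+k_i}$ for $k_1,\dots,k_i\ge1$, and Fa\`a di Bruno's formula gives $\widehat{g_1\circ g_2}\ll\hat g_1\circ\hat g_2$. In particular,
\[
\hat\varphi_t\ll\zeta+\int_0^t\hat F\circ\hat\varphi_s\,ds,\qquad \hat F\ll\frac{L\zeta}{1-\zeta/\nu}.
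\]
Induction on the coefficient and Gronwall's inequality give $\hat\varphi_t\ll y_t$, where $\dot y=Ly/(1-y/\nu)$ and $y_0=\zeta$. For complex $|\zeta|\le\frac\nu2e^{-2LT}$ and $t\le T$ we have $|y_t|\le\nu/2$. Cauchy's estimate yields $\|D^k\varphi_T\|\le\frac\nu2(2e^{2LT}/\nu)^kM_k$ for $k\ge1$, and the same holds for $\varphi_{-T}$ on $\Y$. The composition inequality now gives all three bounds.
\end{proof}

\subsection{Continuation and Calibrated Labels}
\label{app:labels}

The Denjoy--Carleman theorem \cite[Thm.~1.3.8]{hormander} implies the following. If $(M_i')$ is log-convex, $\sum_iM_i'/M_{i+1}'=\infty$, and $|\omega^{(i)}|\le B^{i+1}M_i'$ on $[0,1]$ for all $i$, then $\omega=0$ whenever all its derivatives vanish at $0$. We need a uniform version, which goes back in essence to Carleman.

\begin{lemma}[Continuation]
\label{lem:continue}
Let $M$ be quasianalytic, $\ell\ge0$, $B\ge1$ and $\varepsilon>0$. There are $k\ge1$ and $c_0,\dots,c_k\in\mR$ such that
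\[
\Bigl|\omega(1)-\sum_{i\le k}c_i\,\omega^{(i)}(0)/i!\Bigr|\le\varepsilon
\]
whenever $|\omega^{(i)}|\le B^{i+1}M_{i+\ell}$ on $[0,1]$ for all $i$. If $M_i=i!$ and $\ell=0$, one can take $k\le C\log(2+1/\varepsilon)$ and $|c_i|\le C2^i$, where $C$ depends only on $B$.
\end{lemma}

\begin{proof}
The admissible functions form the unit ball of a normed space, and this ball is compact in $C^\infty[0,1]$. Its closed subsets $\{\omega(0)=\dots=\omega^{(k)}(0)=0,\ |\omega(1)|\ge\varepsilon\}$ decrease with $k$ and have empty intersection, so one of them is empty. For this $k$, the functional $\omega\mapsto\omega(1)$ has norm at most $\varepsilon$ on the common kernel of $\omega(0),\dots,\omega^{(k)}(0)$. A Hahn--Banach extension from this kernel differs from $\omega(1)$ by a linear combination of those functionals. This proves the first claim.

In the analytic case, $\omega$ extends holomorphically, with modulus at most $2B$, to the open $1/(2B)$-neighborhood of $[0,1]$. Let $g$ map the unit disk conformally onto this neighborhood, with $g(0)=0$ and $g'(0)>0$. By symmetry $g$ has real coefficients and $g(s)=1$ for some $s\in(0,1)$. The Taylor polynomial of degree $k$ of $\omega\circ g$, evaluated at $s$, is within $2Bs^{k+1}/(1-s)$ of $\omega(1)$. It has the required form, with $|c_i|\le2^i/(1-s)$ because $|g|\le2$.
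\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:labels}]
For $y\in\Y$ and $l\le\ell$, the $i$th derivative of $t\mapsto t^lD^l\psi(ty)$ on $[0,1]$ has norm at most
\begin{equation}
2^i\,\ell!\,A^{2i+\ell+1}M_{i+\ell}.
\label{eq:ray}
\end{equation}
Given $\eta_0\in(0,1)$, apply Lemma~\ref{lem:continue} to these functions, paired with unit vectors. We obtain $d_0$ and $c_i$, independent of $n$, such that the tame polynomial
\[
\psi_0(y):=\sum_{i\le d_0}\frac{c_i}{i!}\,\frac{d^i}{dt^i}\Big|_{t=0}\psi(ty)
\]
satisfies $\|D^l(\psi_0-\psi)\|\le\eta_0$ on $\Y$ for $l\le\ell$. Put $\theta_1:=\psi_0\circ\phi$. Then $\|D^l(\theta_1-\id)\|\le C_\ell\eta_0$ for $l\le\ell$. Here and below, $C_\ell$ does not depend on $\eta_0$.

Give the polynomial maps $q:\mR^n\to\mR^n$ of degree at most $\ell$ the norm $\max_i\|D^iq(0)\|$, and give tuples of symmetric multilinear maps the maximum norm. Consider the linear maps
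\[
\Lambda_0q:=\bigl(\E D^iq(X)\bigr)_{i\le\ell},\qquad \Lambda q:=\bigl(\E D^i(q\circ\theta_1)(X)\bigr)_{i\le\ell}.
\]
Since $\|X\|\le1$, Taylor's formula gives $\|\E D^iq(X)-D^iq(0)\|\le2\max_{i'>i}\|D^{i'}q(0)\|$. By back substitution, $\Lambda_0$ is invertible and $\|\Lambda_0^{-1}\|\le3^{\ell+1}$. The chain rule gives $\|\Lambda-\Lambda_0\|\le C_\ell\eta_0$. For small $\eta_0$ we can therefore solve $\Lambda q=-(\E D^i(\theta_1-\id)(X))_{i\le\ell}$ with $\|q\|\le C_\ell\eta_0$. The map $\tilde\psi:=\psi_0+q\circ\psi_0$ is tame, has degree at most $\ell d_0$, and satisfies the calibration identities. Its derivatives of order at most $\ell$ are within $C_\ell\eta_0$ of those of $\psi$. Take $\eta_0=\eta/C_\ell$ with $C_\ell$ large enough.

If $M_i=i!$, the chain rule gives $C_\ell\le\ell^{C\ell}$, and \eqref{eq:ray} is at most $\ell^{C\ell}(4A^2)^ii!$. The analytic case of Lemma~\ref{lem:continue} then gives $d_0\le C(\ell\log\ell+\log(1/\eta))$.
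\end{proof}

\subsection{Gaussian Behavior of the Labeling Error}
\label{app:gauss}

We say that a random variable is $O(s)$ if its $L^p$ norm is $O(s)$ for every finite $p$. Such bounds multiply, by H\"older's inequality. In this subsection, $Z$ is uniform on $[-1,1]^{n'}$ with $n'\le n$, and derivatives are taken with respect to $Z$. This law is the image of the standard Gaussian law under a $1$-Lipschitz map. The Gaussian inequality of \cite[Thm.~2.2]{pisier} therefore gives
\begin{equation}
\E|H-\E H|^p\le C_p\,\E\|\nabla H\|^p\qquad\text{for smooth }H\text{ and }p\ge1 .
\label{eq:poincare}
\end{equation}
In particular, $g(X)-\E g(X)=O(h)$ for every tame scalar function $g$.

Call a scalar function $U(Z)$ \emph{regular} if $\sup\|D^lU\|=O(h^{l-1})$ for each $l\ge1$. An example is $g(hZ)/h$ with $g$ tame. Call it \emph{diffuse} if, in addition, $\E\partial_iU=O(h)$ for all $i$. By \eqref{eq:poincare}, a regular $U$ satisfies $U-\E U=O(1)$ and $\partial_iU-\E\partial_iU=O(h)$. Put
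\[
\epsilon:=h^{1/3},\qquad \|u\|_*:=\max\{\|u\|,\ \|u\|_\infty/\epsilon\}.
\]
The next three lemmas adapt to the cube the integration-by-parts method used for Gaussian variables in \cite{chatterjee,nourdin}.

\begin{lemma}[Integration by parts]
\label{lem:stein}
For every diffuse $U$ there is a smooth vector field $\xi$ such that $\Cov(U,H)=\E\langle\xi,\nabla H\rangle$ for all smooth $H$, and:
\begin{enumerate}
\item $\|\xi\|_*=O(1)$, and $\sup_{\|u_i\|_*\le1}\|D^l\xi[u_1,\dots,u_l]\|=O(\epsilon^{l+1})$ for $l\ge1$;
\item $\langle\xi,\nabla U'\rangle-\Cov(U,U')=O(h)$ for every regular $U'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\E_i$ integrate out $Z_i$. The operator $\mathcal P_t:=\prod_i(t+(1-t)\E_i)$ keeps each coordinate with probability $t$ and resamples it otherwise. Let $\mathcal P_t^i$ be the same product without its $i$th factor. Differentiation in $t$ gives
\[
U-\E U=\sum_i(1-\E_i)G_i,\qquad G_i:=\int_0^1\mathcal P_t^iU\,dt .
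\]
Define $\xi_i:=\int_{Z_i}^1(1-\E_i)G_i\,dz_i$. It vanishes at $Z_i=\pm1$, and $-\operatorname{div}\xi=U-\E U$. This proves the covariance identity.

Let $V:=\int_0^1\mathcal P_t(\nabla U)\,dt$ and $\sigma(z):=(1-z^2)/2$. Then $\sup\|D^lV\|=O(h^l)$ for $l\ge0$. Also $V_i=O(h)$, since $\mathcal P_t$ contracts every $L^p$. Hence $\|V\|_\infty$ has $L^p$ norm $O(n^{1/p}h)$, and taking $p\ge6$ shows that $\|V\|_\infty=O(\epsilon^2)$. We claim that
\begin{equation}
\xi_i=\sigma(Z_i)V_i+\varrho_i,\qquad \sup\|\partial_i^sD_{\ne i}^l\varrho_i\|=O(h^{l+1})\quad(s,l\ge0),
\label{eq:xi}
\end{equation}
where $D_{\ne i}$ differentiates in the other coordinates. Let $V_i^0$ be the value of $\partial_iG_i$ at $z_i=0$. Both $\partial_iG_i-V_i^0$ and $V_i-V_i^0$ are averages of integrals of $\mathcal P_t^i\partial_i^2U$ in the variable $z_i$, so they satisfy the bound stated for $\varrho_i$. So does $\xi_i-\sigma(Z_i)V_i^0$, because it vanishes at $z_i=\pm1$ and its second derivative in $z_i$ is $V_i^0-\partial_iG_i$. This proves \eqref{eq:xi}.

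\emph{Item 1.} The bound on $\|\xi\|_*$ follows from \eqref{eq:xi}. Let $l\ge1$ and $\|u_1\|_*,\dots,\|u_l\|_*\le1$. If all $l$ derivatives of $(\sigma(Z_i)V_i)_i$ fall on $\sigma$, the resulting vector has norm $O(\epsilon^{l-1})\|V\|_\infty$. If $l'\ge1$ of them fall on $V$, it has norm $O(\epsilon^{l-l'}h^{l'})$. For $\varrho_i$, split each direction into its $i$th component and the rest. Choosing the $i$th component $s\ge1$ times gives a vector of norm $O(\epsilon^{s-1}h^{l-s+1})$. Never choosing it gives norm $O(\sqrt n\,h^{l+1})$. All four bounds are $O(\epsilon^{l+1})$.

\emph{Item 2.} By \eqref{eq:xi}, $D\xi$ differs from $\operatorname{diag}(\sigma'(Z_i)V_i)$ by a matrix of norm $O(h)$. Therefore
\[
\|\nabla\langle\xi,\nabla U'\rangle\|\le\Bigl(\sum_iV_i^2(\partial_iU')^2\Bigr)^{1/2}+O(h).
\]
The sum is $O(h^2)\sum_i\bigl((\E\partial_iU')^2+h^2\bigr)=O(h^2)$. Now apply \eqref{eq:poincare}.
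\end{proof}

\begin{lemma}[Cumulants]
\label{lem:cumulants}
Let $U$ be regular and $p\ge3$, and let $\kappa_p$ be the $p$th cumulant of $Z_1$. Then the $p$th cumulant of $U$ is $\kappa_p\sum_i(\E\partial_iU)^p+O(h)$.
\end{lemma}

\begin{proof}
Write $U-\E U=U_1+U_2$ with $U_1:=\langle\E\nabla U,Z\rangle$. Then $U_1$ is regular and $U_2$ is diffuse. By Lemma~\ref{lem:stein}, each coefficient of the formal series $m(s,t):=\E e^{sU_1+tU_2}$ satisfies
\[
\partial_tm=\bigl(s\Cov(U_2,U_1)+t\Cov(U_2,U_2)\bigr)m+O(h).
\]
The coefficients of $1/m$ are $O(1)$. Dividing by $m$ shows that every joint cumulant of order at least three that involves $U_2$ is $O(h)$. The $p$th cumulant of $U_1$ is the stated main term.
\end{proof}

For a symmetric matrix $\Sigma$, define the Wick monomials $\wick{U^\gamma}$ of a vector $U$ by
\[
\sum_\gamma\frac{t^\gamma}{\gamma!}\wick{U^\gamma}=\exp\bigl(\langle t,U\rangle-\tfrac12\langle t,\Sigma t\rangle\bigr).
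\]
Thus $\wick{U^\gamma}$ is the sum over all ways of replacing some disjoint pairs of factors $U_bU_c$ in $U^\gamma$ by $-\Sigma_{bc}$.

\begin{lemma}[High Wick monomials are negligible]
\label{lem:wick}
Let $U=(U_b)$ consist of boundedly many diffuse functions with $\E U_b=O(h)$ and $\Cov(U_b,U_c)=\Sigma_{bc}+O(h)$. If $\sup\|D^lH\|=O(h^l)$ for all $l\ge0$, then $\E[H\wick{U^\gamma}]=O(h^{|\gamma|/6})$ for every fixed $\gamma$.
\end{lemma}

\begin{proof}
Say that a smooth function $H$ has \emph{grade} $s$ if $\sup_{\|u_i\|_*\le1}|D^lH[u_1,\dots,u_l]|=O(\epsilon^{s+l})$ for all $l\ge0$. The given $H$ has grade $0$, and grades add under products. Let $\xi^b$ be the field of Lemma~\ref{lem:stein} for $U_b$, and put $\Gamma_{bc}:=\langle\xi^b,\nabla U_c\rangle$. Since $\|\cdot\|_*\le\|\cdot\|/\epsilon$, item~1 and the product rule show that $H\mapsto\langle\xi^b,\nabla H\rangle$ raises the grade by one. Items~1 and~2 show that $\Gamma_{bc}-\Sigma_{bc}$ has grade $1$. So does the constant $\E U_b$.

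The recursion $\wick{U^{\gamma+\one_b}}=U_b\wick{U^\gamma}-\sum_c\gamma_c\Sigma_{bc}\wick{U^{\gamma-\one_c}}$ and the covariance identity give
\[
\E[H\wick{U^{\gamma+\one_b}}]
=\E\bigl[(\langle\xi^b,\nabla H\rangle+H\,\E U_b)\wick{U^\gamma}\bigr]
+\sum_c\gamma_c\,\E\bigl[H(\Gamma_{bc}-\Sigma_{bc})\wick{U^{\gamma-\one_c}}\bigr].
\]
Each use of this identity lowers the degree by one or two and raises the grade by one. When the degree reaches zero, the grade is at least $|\gamma|/2$.
\end{proof}

\subsection{Derivatives from Moments}
\label{app:observe}

Let $\theta=\id+f$ be tame, and put $W:=\theta(X)/h$ and $U:=f(X)/h$, so that $W=Z+U$. Functions on $Q$ are differentiated in $x$ and evaluated at $X$. Suppose that, for a symmetric $n\times n$ matrix $\Sigma$ and all $b,c$,
\begin{equation}
\E f_b=O(h^2),\qquad \E\partial_cf_b=O(h),\qquad \Cov(W_b,W_c)=\tfrac13\delta_{bc}+\Sigma_{bc}+O(h).
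\label{eq:base}
\end{equation}
By \eqref{eq:poincare}, this implies
\begin{equation}
f_b=O(h),\qquad \partial_cf_b=O(h),\qquad \Sigma_{bc}=O(1).
\label{eq:small}
\end{equation}

Fix $K\ge1$. For $0\le s\le K$, there is a polynomial $\tau_s$ of degree at most $3K$, divisible by $(1-z^2)^K$, such that $\int_{-1}^1\tau_sq=\int_{-1}^1q^{(s)}$ for all polynomials $q$ of degree at most $K$. Indeed, $\int_{-1}^1(1-z^2)^Kq_1q_2$ is an inner product on these polynomials. For an index set $I$ and a multi-index $\alpha$ supported in $I$, with $|\alpha|\le K$, define
\[
\tau(z):=\prod_{b\in I}\tau_{\alpha_b}(z_b),\qquad
\tilde\tau:=\exp\Bigl(-\frac12\sum_{b,c\in I}\Sigma_{bc}\partial_b\partial_c\Bigr)\tau,\qquad
\mathcal T_{I,\alpha}(g):=h^{-|\alpha|}\,\E[g(X)\tilde\tau(W_I)] .
\]
The series in the next lemma is a Wick-ordered form of the Lagrange--Abhyankar inversion formula \cite{bass}. We derive it directly.

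\begin{lemma}[Deconvolution]
\label{lem:observe}
If \eqref{eq:base} holds, $g$ is a tame scalar function and $|I|$ is bounded, then
\begin{equation}
\mathcal T_{I,\alpha}(g)=\sum_{\supp\gamma\subseteq I,\ |\gamma|\le K}\frac{(-1)^{|\gamma|}}{\gamma!}\,
\E\,\partial^{\alpha+\gamma}\bigl(g\,\wick{f^\gamma}\bigr)+O(h^{K/6-|\alpha|}),
\label{eq:lagrange}
\end{equation}
where $\wick{f^\gamma}:=h^{|\gamma|}\wick{U^\gamma}$ is the Wick monomial for the matrix $h^2\Sigma$.
\end{lemma}

\begin{proof}
Taylor's formula gives the finite expansion $\tilde\tau(z+U_I)=\sum_\gamma\partial^\gamma\tau(z)\wick{U^\gamma}/\gamma!$. Hence
\[
\E[g\tilde\tau(W_I)]=\sum_\gamma\frac1{\gamma!}\,\E\bigl[\partial^\gamma\tau(Z_I)\Psi_\gamma(Z_I)\bigr],
\qquad \Psi_\gamma(z):=\E[g\wick{U^\gamma}\mid Z_I=z].
\]

\emph{Conditioning.} Integration by parts gives $\E[Z_bU_c]=\E[\sigma(Z_b)\partial_bf_c]=O(h)$, so $\Cov(U_b,U_c)=\Sigma_{bc}+O(h)$. Changing $Z_I$ moves $X$ by $O(h)$, so $\sup_{z}|\partial_cf_b(hz,X_{I^c})|=O(h)$. Consequently, replacing $Z_I$ by any fixed $z$ changes $U_b$ by $O(h)$. It follows that, conditionally on $Z_I=z$, the functions $(U_b)_{b\in I}$ satisfy the hypotheses of Lemma~\ref{lem:wick}, uniformly in $z$. The terms with $|\gamma|>K$ are therefore $O(h^{K/6})$.

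\emph{The other terms.} Under the same conditioning, $U_b=O(1)$, its first derivatives in $z$ are $O(h)$, and those of order $l\ge2$ are $O(h^{l-1})$. Thus every derivative of $\Psi_\gamma$ of order $s$ is $O(h^{s/2})$. For $|\gamma|\le K$, integration by parts produces no boundary terms, so
\[
\E[\partial^\gamma\tau\,\Psi_\gamma]=(-1)^{|\gamma|}\E[\tau\,\partial^\gamma\Psi_\gamma]
=(-1)^{|\gamma|}\E[\partial^{\alpha+\gamma}\Psi_\gamma]+O(h^{K/2}).
\]
The last step compares $\partial^\gamma\Psi_\gamma$ with its Taylor polynomial of degree $K$, for which the identity is exact. Substituting $\partial_z=h\,\partial_x$ gives \eqref{eq:lagrange}.
\end{proof}

\subsection{Transfer of Calibration}
\label{app:transfer}

Throughout this subsection, the hypotheses of Proposition~\ref{prop:transfer} hold. We first identify the linear part of $\theta$ by cumulants, as in linear independent component analysis \cite{comon,arora}.

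\begin{lemma}[Linear part]
\label{lem:linear}
For large $n$ there is a $\Pi$ such that every entry of $\E D(\theta\circ\Pi-\id)$ is $O(h)$.
\end{lemma}

\begin{proof}
Let $B:=\E D\theta$. Its rows have norm $O(1)$. The moments of $\theta^0(X)/h$ are $O(1)$, so its cumulants of order at most six agree with those of $\theta(X)/h$ up to $O(h)$. We have $\E D\theta^0=\id$, $\kappa_4=-2/15$ and $\kappa_6=16/63$. Lemma~\ref{lem:cumulants} and polarization therefore give
\[
\sum_iB_{a_1i}\cdots B_{a_pi}=\one\{a_1=\dots=a_p\}+O(h),\qquad p=4,6 .
\]
Let $\pi(b)$ maximize $|B_{bi}|$ over $i$. Both $\sum_iB_{bi}^4$ and $\sum_iB_{bi}^6$ equal $1+O(h)$, which forces $|B_{b\pi(b)}|=1+O(h)$. For $a\ne b$, the bound $\sum_iB_{ai}^2B_{bi}^2=O(h)$ gives $B_{a\pi(b)}^2=O(h)$. For large $n$, $\pi$ is therefore a permutation, and $B_{bi}^2=O(h)$ whenever $i\ne\pi(b)$. Finally, for $a\ne b$,
\[
|B_{a\pi(b)}B_{b\pi(b)}^3|\le O(h)+\max_{i\ne\pi(b)}B_{bi}^2\sum_i|B_{ai}B_{bi}|=O(h).
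\]
Thus $B\Pi$ is entrywise within $O(h)$ of the identity for some $\Pi$. Since $\Pi X$ has the law of $X$, we have $\E D(\theta\circ\Pi)=B\Pi$.
\end{proof}

Replace $\theta$ by $\theta\circ\Pi$, which does not change its moments, and write $\theta=\id+f$. Both $\theta$ and $\theta^0$ now satisfy \eqref{eq:base} with the same matrix $\Sigma:=\Cov(\theta^0(X)/h)-\frac13\id$.

Not every averaged derivative of $f$ is small. The symmetry in Remark~\ref{rem:gauge} changes $\partial_1^2\partial_2f_1$ by a constant. Derivatives of this kind enter \eqref{eq:lagrange} at leading order only through certain sums, which we track separately. For vectors $u_1,\dots,u_j$ and $J\subseteq[j]$, put
\[
\partial_J:=\prod_{i\in J}\partial_{u_i},\qquad
\Phi_J:=\sum_{i\in J}\sum_bu_{i,b}\,\partial_{J\setminus\{i\}}\partial_b^2f_b .
\]
If the $u_i$ have norm at most one, then $\sum_b|u_{i,b}|\le1/h$, so $h\Phi_J$ is tame.

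\begin{lemma}[Disjointly supported directions]
\label{lem:induction}
Let $j\le k$ and $|\alpha|\le2k$, let $u_1,\dots,u_j,w$ have norm at most one, and let $a$ be an index. Then
\begin{align}
\E\,\partial^\alpha\Phi_{[j]}&=O(1)\qquad(j\ge1),\label{eq:V}\\
\E\,\partial^\alpha\partial_{[j]}f_w&=O(h),\label{eq:M}\\
\E\,\partial^\alpha\partial_{[j]}\partial_af_a&=O(h),\label{eq:A}
\end{align}
provided that, in each line, those of $\alpha,u_1,\dots,u_j,w,\one_a$ that occur have pairwise disjoint supports.
\end{lemma}

\begin{proof}
\emph{The induction.} A \emph{stage} consists of a value of $j$ and one of the three lines. Order the $3k+2$ stages by $j$, and then by line. We prove the $s$th stage for all $|\alpha|\le2k+(3k+2-s)(2k+1)$, by induction on $s$ and, within a stage, on $|\alpha|$. Earlier stages are then available for multi-indices of order up to $|\alpha|+2j+1$. By \eqref{eq:poincare}, each estimate already proved holds for the random variable itself, and not only for its mean.

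\emph{Three statistics.} Take $K:=6(|\alpha|+2j+1)$. For $\mathbf b=(b_1,\dots,b_j)$ with $b_i\in\supp u_i$, put $u_{\mathbf b}:=\prod_iu_{i,b_i}$, $\alpha':=\alpha+\sum_i\one_{b_i}$ and $I:=\supp\alpha'$. To the three lines we associate, respectively,
\[
\Omega_1:=-\sum_{\mathbf b}u_{\mathbf b}\mathcal T_{I,\alpha'}(1),\qquad
\Omega_2:=\sum_{\mathbf b}u_{\mathbf b}\mathcal T_{I,\alpha'}(\theta_w),\qquad
\Omega_3:=\sum_{\mathbf b}u_{\mathbf b}\bigl(\mathcal T_{I,\alpha'}(1)-\mathcal T_{I\cup\{a\},\alpha'}(1)\bigr).
\]
We have $\sum_{\mathbf b}|u_{\mathbf b}|\le h^{-j}$. Each statistic is thus a linear combination of moments of $W$ of degree at most $3K(|\alpha|+j+1)+1$, with coefficients of total size $O(h^{-|\alpha|-2j})$. Since $|\alpha|$ and $K$ are at most absolute multiples of $k^2$, a large absolute $C_0$ ensures that the statistics of $\theta$ and $\theta^0$ differ by $O(h)$.

We claim that, given the earlier estimates, each statistic equals the left side of its line up to an error of the size shown on the right. For $\theta^0$, all the left sides vanish by calibration. The claim then bounds the statistics of $\theta^0$, hence those of $\theta$, and a second use of the claim completes the induction step. It remains to prove the claim.

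\emph{Expansion.} Insert \eqref{eq:lagrange}. Its remainder contributes $O(h^{K/6-|\alpha|-2j})=O(h)$. In $\Omega_3$, only the terms with $\gamma_a\ge1$ survive. Write each Wick constant $-h^2\Sigma_{bc}$ as a product of two constants of size $O(h)$. Then $\wick{f^\gamma}$ is a sum of products of $|\gamma|$ \emph{factors}. Exactly $\gamma_b$ factors are \emph{attached} to the index $b$, and each of them is $f_b$ or a constant. Distribute the derivatives over $g$ and the factors by the product rule. This gives a bounded number of patterns, each of which is summed over $\mathbf b$.

By \eqref{eq:small}, a pattern with more than $j$ undifferentiated factors contributes $O(h^{j+1}h^{-j})=O(h)$. Discard these patterns. There are $|\alpha|+j+|\gamma|$ derivatives in all, so in the remaining patterns neither $g$ nor any factor receives more than $|\alpha|+2j+1$ of them.

Call a factor attached to $b$ \emph{thin} if it is constant or receives $\partial_b$ at most once. Each slot $i\in[j]$ has $\gamma_{b_i}$ attached factors and supplies $\gamma_{b_i}+1$ derivatives $\partial_{b_i}$. It is therefore of exactly one of three kinds.
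\begin{itemize}
\item It is \emph{free} if $\gamma_{b_i}=0$. Summing over $b_i$ turns its single derivative into $\partial_{u_i}$.
\item It is \emph{curved} if $\gamma_{b_i}=1$ and both of its derivatives fall on $f_{b_i}$. Then $b_i$ occurs in no other factor.
\item Otherwise it is \emph{frozen}, and it has a thin attached factor. We fix the value of $b_i$, at a cost of $\sum_b|u_{i,b}|\le1/h$.
\end{itemize}
Let $J$ consist of a curved slot and the free slots whose derivatives fall on its factor. The $|J|$ patterns that differ only in which member of $J$ is curved have the same $|\gamma|$, the same coefficient and the same undifferentiated factors. Adding them replaces that factor by $\partial^\beta\Phi_J$. Do this for every curved slot. Each term is now a product of constants and of quantities
\[
\partial^\beta\partial_Jg,\qquad \partial^\beta\partial_Jf_b,\qquad \partial^\beta\Phi_J ,
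\]
with pairwise disjoint sets $J$. The index $b$ and the support of $\beta$ involve only frozen indices, indices in $\supp\alpha$ and, for $\Omega_3$, the index $a$. They avoid $\supp u_i$ for $i\in J$.

In particular, each nonconstant thin factor has the form in \eqref{eq:M}, with $w=\one_b$, or the form in \eqref{eq:A}. In $\Omega_2$, the quantity $\partial^\beta\partial_J\theta_w$ has the form in \eqref{eq:M}, apart from an added $\langle w,X\rangle=O(h)$ when it is undifferentiated. We call it the \emph{principal} quantity. In $\Omega_3$, the index $a$ has $\gamma_a\ge1$ attached factors and supplies only $\gamma_a$ derivatives. One of these factors is thin, and we choose it as principal. In $\Omega_1$, the principal quantity is $\partial^\beta\Phi_{[j]}$, if it occurs.

\emph{Terms with a frozen slot.} Here every set $J$ has fewer than $j$ elements, so the induction hypothesis applies. Every $\partial^\beta\Phi_J$ is $O(1)$, and every thin factor is $O(h)$. Each frozen slot therefore recovers its cost $1/h$. In $\Omega_2$ and $\Omega_3$, the principal quantity supplies a further factor $O(h)$. All other factors are bounded, so these terms have the permitted size.

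\emph{Terms without a frozen slot.} All quantities other than the principal one are $O(1)$. For $\Omega_2$ and $\Omega_3$, this uses the fact that \eqref{eq:V} is already known for the present $j$. A term of $\Omega_1$ with no principal quantity is therefore $O(1)$. By the induction hypothesis, the principal quantity has the permitted size unless it has the form of the line being proved, with $J=[j]$ and with a multi-index $\beta$, $|\beta|\ge|\alpha|$, in place of $\alpha$.

In this last case, let $q$ be the number of factors other than the principal quantity. Counting derivatives shows that these $q$ factors receive at most $q$ derivatives in total, all in coordinate directions. If $q\ge1$, one of them is constant or receives at most one derivative, so it is $O(h)$ by \eqref{eq:small}. By tameness, the principal quantity is $O(1/h)$ in $\Omega_1$ and $O(1)$ otherwise. The term again has the permitted size. If $q=0$, then $\beta=\alpha$, and the term is the left side of the line, with coefficient one. This proves the claim.
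\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Fix $v\in Q$ and a unit vector $w$, and recall that $\|v\|_\infty\le h$.

\emph{Overlapping supports.} We show that, for $j+2s\le2k$ and $j\le k$,
\begin{equation}
\E\,\partial_v^j\Delta_1\cdots\Delta_s\,\mathsf f=O(h).
\label{eq:overlap}
\end{equation}
Here $\Delta_i=\sum_bc_{i,b}\partial_b^2$ with $|c_{i,b}|\le h^2$, and $\mathsf f$ is either $\sum_aw_af_a$ or $\sum_ac_a\partial_af_a$ with $\sum_a|c_a|\le1$. We use induction on $j$. The left side is a sum over $j+s+1$ indices, each with its own weight vector.

Consider first the part of the sum in which all indices are distinct. Fix the indices of the $\Delta_i$, and also $a$ if $\mathsf f$ has the second form. Their weight vectors have $\ell^1$ norm at most one. Color the other coordinates independently and uniformly with $j+1$ colors. Restrict the $i$th copy of $v$ to color $i$, and restrict $w$, if present, to color $j+1$. Averaging over the coloring gives a fixed positive multiple of the sum over distinct indices. This part is therefore $O(h)$ by \eqref{eq:M} and \eqref{eq:A}.

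By M\"obius inversion on set partitions, the full sum differs from this part by a bounded linear combination of sums in which the indices are required to be equal within the blocks of a partition, with at least one block of size two or more. Suppose that every such block joins either exactly two copies of $v$, or $w$ and exactly one copy of $v$. Then the sum has the form \eqref{eq:overlap} with smaller $j$, because $v_b^2\le h^2$ and $\sum_a|w_av_a|\le1$. For any other block of size at least two, the product of its weight vectors has $\ell^1$ norm at most $h$. If such a block occurs, fix the indices of all blocks except the singletons that carry $v$ or $w$. The fixed indices have total weight at most $h$, and what remains is a derivative of $f$ applied to vectors of norm at most one. The sum is then $O(h)$. This proves \eqref{eq:overlap}.

\emph{The random direction.} Put $\Delta_0:=\frac{h^2}3\sum_b\partial_b^2$. For a tame vector field $G$,
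\[
\E\langle X,G\rangle=\sum_b\E\Bigl[\frac{h^2-X_b^2}2\,\partial_bG_b\Bigr]=\frac{h^2}3\,\E\operatorname{div}G+O(h),
\]
because $(h^2-X_b^2)/2$ has mean $h^2/3$ and $\partial_bG_b$ varies by $O(h)$ with $X_b$. For a tame scalar $H$ and $i\ge1$, apply this to $G(x)=D^iH(x)[x^{i-1},\cdot\,]$ to obtain
\[
\E D^iH[X^i]=\E D^{i-1}(\Delta_0H)[X^{i-1}]+(i-1)\,\E D^{i-2}(\Delta_0H)[X^{i-2}]+O(h).
\]
Since $\Delta_0H$ is tame, $\E D^iH[X^i]$ is, up to $O(h)$, a bounded linear combination of the numbers $\E\Delta_0^sH$ with $s\le i$. Expand $D^jf_w[(v-X)^j]$ by the binomial formula and take $H=\partial_v^{j-i}f_w$. Then \eqref{eq:overlap} gives \eqref{eq:transfer}.
\end{proof}

\subsection{Upper Bound}
\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
For a signed permutation $\Pi$, a point $v\in Q$ and a unit vector $w$, put
\[
\omega(t):=\E\bigl\langle w,(\psi\circ\phi'\circ\Pi-\id)((1-t)X+tv)\bigr\rangle,\qquad t\in[0,1].
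\]
Since $\|v-X\|\le2$, Lemma~\ref{lem:flow} gives $|\omega^{(i)}|\le(4A)^{i+1}M_i$. Let $k$ and $c_i$ be given by Lemma~\ref{lem:continue} with $B=4A$, no shift, and $\varepsilon=r/(3A)$. Set $\ell:=C_0k^4$. Choose $\eta$ so small that perturbing the derivatives of $\psi$ of order at most $k$ by at most $\eta$ changes $\sum_ic_i\omega^{(i)}(0)/i!$ by at most $r/(3A)$. By the chain rule, $\eta$ can be chosen independently of $n$. Let $\tilde\psi$ and $d_1$ be given by Lemma~\ref{lem:labels} for the first instance, and put $d:=(d_1+2)\ell$.

The maps $\theta^0:=\tilde\psi\circ\phi$ and $\theta:=\tilde\psi\circ\phi'$ are tame, and $\theta^0$ is calibrated. Each component of $\tilde\psi$ has at most $(n+1)^{d_1}$ coefficients, all $O(1)$. Hence the moments of $\theta^0(X)/h$ and $\theta(X)/h$ of degree at most $\ell$ differ by $O(h^{-\ell}n^{d_1\ell-d})=O(h^{3\ell})$. For large $n$, Proposition~\ref{prop:transfer} applies and supplies $\Pi$.

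With this $\Pi$, and with $\tilde\psi$ in place of $\psi$, the derivatives $\omega^{(i)}(0)$, $i\le k$, are $O(h)$ by \eqref{eq:transfer}. For the original $\omega$ and large $n$, it follows that $|\omega(1)|\le2r/(3A)+O(h)\le r/A$. Now $\omega(1)=\langle w,\psi(\phi'(\Pi v))-\psi(\phi(v))\rangle$, and $w$ is arbitrary. Lemma~\ref{lem:flow} gives $\|\phi'(\Pi v)-\phi(v)\|\le r$.

If $M_i=i!$, put $\Lambda:=\log(2+1/r)$. With constants $C$ independent of $r$, we have $k\le C\Lambda$ and $|c_i|\le C2^i$. The chain rule allows $\log(1/\eta)\le C\Lambda\log(2+\Lambda)$. Thus $\ell\le C\Lambda^4$, $d_1\le C\Lambda^8\log(2+\Lambda)$ and $d\le C\Lambda^{13}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The moment vectors $(\E\phi(X)^\alpha)_{|\alpha|\le d}$ of the instances form a bounded subset of a finite-dimensional space. Fix finitely many instances whose vectors are $n^{-d}/3$-dense in this set for the maximum norm. Let $\widehat\phi$ be the chart of the first of them whose vector is nearest to the empirical moment vector. This estimator is measurable.

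The monomials are bounded by $A^d$ on $\Y$. By Hoeffding's inequality, the empirical vector is within $n^{-d}/3$ of the true one except with probability at most
\[
2(n+1)^d\exp\Bigl(-\frac{Nn^{-2d}}{18A^{2d}}\Bigr).
\]
For $N\ge n^{2d+1}\log(2/\delta)$, this is at most $\delta$ once $n$ exceeds a threshold independent of $\delta$. On the good event, the selected vector is within $2n^{-d}/3$ of the empirical one, hence within $n^{-d}$ of the true one. Theorem~\ref{thm:moments} gives the uniform bound. The Hausdorff bound follows from $\Pi Q=Q$.
\end{proof}

\subsection{Lower Bound}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use two-point arguments, as in \cite{liu}, but vary the field instead of the initial set. Let $S_0=Q$, and compare the zero field with a field $F$. Suppose that the two reachable sets are more than $2r$ apart and that the endpoint laws have total variation distance at most $p$. No estimate is within $r$ of both sets, so the two error probabilities add up to at least $1-Np$. Hence $N^*(n,r,\frac13)\ge1/(3p)$.

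\emph{Item 1.} By \cite[Thm.~1.3.5]{hormander}, for positive nonincreasing summable numbers $s_0,s_1,\dots$ there is a smooth $\vartheta\ge0$ with integral one, support in $[0,\sum_is_i]$, and $|\vartheta^{(k)}|\le2^k/(s_0\cdots s_k)$. Take $s_i:=\min\{s_0,2\nu M_{i-1}/M_i\}$ for $i\ge1$. Since $M$ is not quasianalytic, $\sum_is_i\le\frac12$ for small $s_0$, and only finitely many $s_i$ equal $s_0$. Thus $|\vartheta^{(k)}|\le C\nu^{-k}M_k$. After translating $\vartheta$ and multiplying it by a small constant, we have $\vartheta(1)>0$, $\vartheta=0$ on $(-\infty,\frac12]$, and $|\vartheta^{(k)}|\le L\nu^{1-k}M_k$.

Let $v:=h(1,\dots,1)$ and $F(x):=\vartheta(\langle v,x\rangle)v$. This field is admissible. It carries the vertex $v$ to $(1+r_1)v$, where $r_1>0$ does not depend on $n$, so the reachable sets are at least $r_1$ apart. It fixes every point with $\langle v,x\rangle\le\frac12$. Since $\langle v,X\rangle=\frac1n\sum_iZ_i$, Hoeffding's inequality allows $p=e^{-n/8}$. This proves item~1 for $r<r_1/2$.

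\emph{Item 2.} Let $k\ge3$, $\bar R:=2e^{2LT}$ and $v:=h(1,\dots,1,0)$, and put
\[
F(x):=\varepsilon_k\langle v,x\rangle^k\,\one_n,\qquad \varepsilon_k:=L\nu(\bar R+\nu)^{-k}.
\]
On $\X$ we have $\|D^lF\|\le\varepsilon_k\,l!\binom kl\bar R^{k-l}\le L\nu^{1-l}l!$, so $F$ is admissible for every weight. Its flow is the volume-preserving shear $x\mapsto x+TF(x)$. The total variation distance therefore equals
\[
\mathbb P\bigl(X+TF(X)\notin Q\bigr)\le\frac{T\varepsilon_k}{2h}\,\E|\langle v,X\rangle|^k=O(h^{k-1}).
\]
The image of $v$ is at distance at least $T\varepsilon_k(1-1/n)^k-h$ from $Q$. If $2r<T\varepsilon_k$, it follows that $N^*(n,r,\frac13)\ge n^{k/4}$ for large $n$. For small $r$, the largest such $k$ is at least a constant multiple of $\log(1/r)$.
\end{proof}

\end{document}
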